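\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\Eff}{\operatorname{Eff}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{\textbf{Optimal Robust Bilateral Trade with Known Continuous Marginals: A Short Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A buyer and a seller with private values may trade one object. The designer knows only the marginal distributions of value and cost, which are atomless and have bounded support. Her mechanism must balance the budget ex post, and it must be Bayesian incentive compatible and interim individually rational at every type, under every joint distribution with these marginals. Malik (2022) showed that dominant strategy mechanisms achieve the best worst-case gains from trade in this class, that a deterministic posted price is optimal, and that the max-min and min-max values agree. We give a short, self-contained proof of these results. Its main step is that the buyer's incentive constraint makes one ratio monotone. This shows directly that every feasible allocation rule is almost everywhere that of a random posted price. The proof needs no approximating sequence of mechanisms and does not quote the Hagerty--Rogerson characterization.
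\end{abstract}

\section{Introduction}

A buyer and a seller, each privately informed, may trade one object. A designer knows the distribution $F$ of the buyer's value and the distribution $G$ of the seller's cost, both atomless and with bounded support. She does not know how value and cost are correlated. She must choose a budget-balanced mechanism that is Bayesian incentive compatible and interim individually rational at every type, for every joint distribution with these marginals. She ranks such mechanisms by their worst-case expected gains from trade.

\citet{Malik} introduced this problem and obtained its solution. Nothing is lost by requiring dominant strategies and ex-post individual rationality, an explicit deterministic posted price is optimal, and the max-min and min-max values coincide. The original proof averages a mechanism over a fine grid. This destroys budget balance, so the proof goes on to show that the imbalance vanishes in the limit and that the gains converge. It then restores budget balance through a recursive error estimate and the theorem of \citet{HR}. Worst distributions are found by a series of redistributions of mass.

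We prove the four theorems of that paper without these steps. Let $S_v(c)$ be the payoff of a seller with cost $c$ when the buyer reports $v$. The seller's incentives make the probability of trade equal to $-S_v'(c)$. By budget balance, the constraint that type $v$ should not report $v'$ can then be written in terms of $S_v-S_{v'}$ alone. It says that
\[
\frac{S_v(c)-S_{v'}(c)}{v-c}\quad\text{is nonincreasing in $c$, for $c<v$.}
\]
Comparing cost $c$ with cost $0$ identifies the mechanism as a random posted price. A union bound then shows that one sequence of joint distributions is asymptotically worst for all prices at once, and the theorems follow. Only Fubini's theorem and one-variable real analysis are used.

That dominant strategies, ex-post individual rationality and budget balance lead to random posted prices is due to \citet{HR}, who treat differentiable, deterministic and step-function mechanisms. General versions are given by \citet{CP} and, in almost-everywhere form for measurable mechanisms, by \citet[Appendix B.2, pp.~38--41]{Lin}.\footnote{We describe these two papers from their stated results and have not compared their proofs with ours.} One could shorten Malik's argument by quoting such a result, but the main difficulty would then sit inside the quotation. Our Lemma~\ref{lem:price} is a version of this known characterization, and our contribution is its proof through the monotone ratio. The proof takes about a page and assumes no smoothness. It also needs the ex-post constraints only almost everywhere, which is all that priors with densities deliver.

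The other ingredients are borrowed. The envelope argument and the summation of incentive constraints are those of \citet{Myerson}. The principle that Bayesian incentive compatibility for enough priors forces dominant strategies goes back to \citet{Ledyard}; see also \citet{BM}. From \citet{Malik} we take the device of changing the belief of a single type, and the idea of approaching the worst case by distributions on small rectangles along the curve $F(v)=G(c)$. The union bound by which we evaluate them is the classical bound of \citet{Frechet}.

The problem belongs to the literature on bilateral trade that starts with \citet{MS}, and to the literature on robustness to correlation \citep{Carroll,HeLi}. Equivalences between Bayesian and dominant strategy mechanisms of other kinds appear in \citet{MV} and \citet{Gershkov}, for known independent priors, and in \citet{Bachrach}, for revenue guarantees in auctions. We use none of these results.

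Section~\ref{sec:model} sets up the model. The equivalence theorems are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:optimal} deduces the optimal price and the min-max theorem. The Appendix contains two complements that the main proofs do not need.

\section{Model}\label{sec:model}

The buyer's value $v$ lies in $V=[0,\bar v]$ and the seller's cost $c$ lies in $C=[0,\bar c]$. Their distribution functions $F$ and $G$ are continuous; they need not have densities or full support. Let $\Theta=V\times C$, and let $\cH$ be the set of distributions on $\Theta$ with marginals $F$ and $G$. We call its elements \emph{priors}.

A \emph{mechanism} $M=(q,t_b,t_s)$ consists of Borel functions on $\Theta$: a probability of trade $q\in[0,1]$, a payment $t_b\in\mathbb R$ by the buyer, and a payment $t_s\in\mathbb R$ to the seller.

\subsection{Notions of incentive compatibility}

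The ex-post incentive constraints are
\begin{align}
vq(v,c)-t_b(v,c)&\ge vq(v',c)-t_b(v',c),\label{icb}\\
t_s(v,c)-cq(v,c)&\ge t_s(v,c')-cq(v,c').\label{ics}
\end{align}

\begin{defn}
A mechanism is \textbf{dominant strategy incentive compatible (DSIC)} if \eqref{icb} and \eqref{ics} hold everywhere. It is \textbf{marginal-consistent Bayesian incentive compatible (M-BIC)} if, under every prior, \eqref{icb} holds in conditional expectation given $v$ for all $v,v'$, and \eqref{ics} holds in conditional expectation given $c$ for all $c,c'$.
\end{defn}

These expectations are understood to be finite. As in \citet{Malik}, the constraints apply at every type and to every version of the conditional distribution. A single type has probability zero, so its belief can be changed without changing the marginals. The proof of Lemma~1 in that paper uses this convention to give an arbitrary type a uniform belief on an interval.\footnote{Section~\ref{app:ae} shows that, when $F$ and $G$ have positive densities, it is enough to impose the constraints at almost every type.}

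Malik defines $\cH$ as we do but computes with joint densities. We therefore also allow the \emph{density model}, in which $F$ and $G$ have densities, $\cH$ is replaced by the set $\cH^d$ of priors with a density, and only beliefs with a density are admitted. Everything in Sections~\ref{sec:results}--\ref{sec:optimal} holds word for word in both models.

\subsection{Other desiderata}

The ex-post participation constraints are
\begin{equation}\label{ir}
vq(v,c)-t_b(v,c)\ge0,\qquad t_s(v,c)-cq(v,c)\ge0 .
\end{equation}

\begin{defn}
A mechanism is \textbf{ex-post individually rational (EIR)} if \eqref{ir} holds everywhere. It is \textbf{marginal-consistent interim individually rational (M-IIR)} if, under every prior, each agent's inequality in \eqref{ir} holds in conditional expectation at each of that agent's types.
\end{defn}

\begin{defn}
A mechanism is \textbf{budget-balanced (BB)} if $t_b=t_s$, and \textbf{$\epsilon$-BB} if $|t_b-t_s|\le\epsilon$. It is a \textbf{block mechanism} if, for some $n$, it is constant on each of the sets $\Theta\cap\big([\frac{k-1}n,\frac kn)\times(\frac{\ell-1}n,\frac\ell n]\big)$, $k,\ell=1,2,\dots$.
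\end{defn}

\subsection{Three classes of mechanisms}

We compare the classes
\begin{align*}
\cM_B&=\{\text{mechanisms that are M-BIC, M-IIR and BB}\},\\
\cM_D&=\{\text{block mechanisms that are DSIC, EIR and BB}\},\\
\cM_\epsilon&=\{\text{mechanisms that are DSIC, EIR and $\epsilon$-BB}\}.
\end{align*}
Clearly $\cM_D\subseteq\cM_B$ and $\cM_D\subseteq\cM_\epsilon$. The gains from trade under a prior $H$, and the \emph{robust efficiency gains} of a mechanism and of a class, are
\[
\Gamma(M,H)=\int_\Theta (v-c)\,q\,dH,\qquad
\Eff(M)=\inf_{H\in\cH}\Gamma(M,H),\qquad
\Eff(\cM)=\sup_{M\in\cM}\Eff(M).
\]
A mechanism that attains the supremum is an \emph{optimal robust mechanism} in $\cM$.

For $p\in V$, the \emph{posted price} $M^p$ has $q=\mathbf 1\{c\le p\le v\}$ and $t_b=t_s=pq$. It is DSIC, EIR and BB. If $p$ is rational, it is also a block mechanism, and so lies in $\cM_D$.

\section{Equivalence results}\label{sec:results}

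The theorems in this section and in Section~\ref{sec:optimal} are those of \citet{Malik}, with the same numbering. The assumptions of Section~\ref{sec:model} are in force throughout.

\begin{theorem}\label{thm:1}
There are numbers $\eta(\epsilon)>0$, tending to $0$ as $\epsilon\downarrow0$, such that $\Eff(\cM_B)-\Eff(\cM_{\eta(\epsilon)})\le\epsilon$ for every $\epsilon>0$.
\end{theorem}

\begin{theorem}\label{thm:2}
$\Eff(\cM_B)=\Eff(\cM_D)$.
\end{theorem}

We prove Theorem~\ref{thm:2} directly and obtain Theorem~\ref{thm:1} as a corollary.

\section{Proofs of equivalence results}\label{sec:proofs}

If $F$ and $G$ have densities, let $\alpha$ and $\beta$ be Lebesgue measure on $V$ and $C$. Otherwise let $\alpha=\mathrm{Leb}+F$ and $\beta=\mathrm{Leb}+G$. ``Almost every'' (a.e.) refers to $\alpha$, $\beta$ and their products. In either case countable sets are null, and a set of full measure has full Lebesgue measure and is dense.

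\subsection{Reduction to random posted prices}

Fix a mechanism in $\cM_B$ and write $t=t_b=t_s$.

\begin{lemma}\label{lem:expost}
For all $v,v'$, the buyer's constraints in \eqref{icb} and \eqref{ir} hold for a.e.\ $c$. For all $c,c'$, the seller's constraints in \eqref{ics} and \eqref{ir} hold for a.e.\ $v$.
\end{lemma}

\begin{proof}
Take the independent prior, and change the belief of type $v$ to $\beta$ conditioned on an interval $I\subseteq C$. By M-BIC and M-IIR, the slack in each of the buyer's constraints has nonnegative $\beta$-integral over $I$. Since $I$ is arbitrary, the slack is nonnegative for a.e.\ $c$. The same argument applies to the seller.
\end{proof}

\begin{lemma}\label{lem:price}
There is a measure $\mu$ on $V$, of mass at most one, such that
\[
q(v,c)=\mu\{p: c\le p\le v\}\qquad\text{for a.e.\ }(v,c).
\]
\end{lemma}

\begin{proof}
\textsc{Step 1: the seller's payoff.} By Lemma~\ref{lem:expost} and Fubini's theorem, there is a set $R\subseteq(0,\bar v)$ of full measure such that, for each $v\in R$, the seller's constraints hold for a.e.\ $(c,c')$. For $v\in R$ and $c\in C$ put
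\[
S_v(c)=\esssup_{y\in C}\,\big[t(v,y)-c\,q(v,y)\big].
\]
By \eqref{ics} this is finite for some $c$. Hence $S_v$ is a finite, continuous, convex function with slopes in $[-1,0]$. For a.e.\ $y$, the line $c\mapsto t(v,y)-cq(v,y)$ lies below $S_v$ (it suffices to check rational $c$), and by \eqref{ics} it touches $S_v$ at $c=y$. A convex function is differentiable outside a countable set, so
\begin{equation}\label{env}
S_v(c)=t(v,c)-cq(v,c)\quad\text{and}\quad S_v'(c)=-q(v,c)\qquad\text{for a.e.\ }c.
\end{equation}
The participation constraints give $0\le S_v(c)\le(v-c)q(v,c)$ for a.e.\ $c$. By continuity,
\begin{equation}\label{bound}
0\le S_v(c)\le(v-c)^+\qquad\text{for all }c\in C.
\end{equation}
Let $P(v)=-S_v'(0+)\in[0,1]$. This is the probability of trade with a seller whose cost is close to zero.

\medskip\noindent
\textsc{Step 2: the monotone ratio.} We claim that
\begin{equation}\label{key}
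S_v(c)-S_{v'}(c)\le(v-c)^+\big(P(v)-P(v')\big)\qquad\text{for all }v,v'\in R,\ c\in C.
\end{equation}
For $c\ge v$ this follows from \eqref{bound}. For $c<v$, put $w=S_v-S_{v'}$. By \eqref{env}, the buyer's constraint \eqref{icb} reads
\begin{equation}\label{ode}
w(c)+(v-c)\,w'(c)\le0\qquad\text{for a.e.\ }c.
\end{equation}
The left side is $(v-c)^2$ times the derivative of $w(c)/(v-c)$. This ratio is locally Lipschitz on $C\cap[0,v)$, so it is nonincreasing there. Therefore
\[
\frac{w(c)}{v-c}\le\frac{w(0)}{v}\le-w'(0+)=P(v)-P(v'),
\]
where the second inequality is the limit of \eqref{ode} as $c\downarrow0$. This proves \eqref{key}.

\medskip\noindent
\textsc{Step 3: summation.} Applying \eqref{key} in both directions gives
\begin{equation}\label{sandwich}
(v'-c)^+\big(P(v)-P(v')\big)\le S_v(c)-S_{v'}(c)\le(v-c)^+\big(P(v)-P(v')\big).
\end{equation}
The case $c=0$ shows that $P$ is nondecreasing on $R$. Extend it to a nondecreasing function $V\to[0,1]$, and let $\mu$ be its Stieltjes measure.

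Fix $v\in R$ and $c\in C$ with $0<c<v$. Pick $v_0\in R$ below $c$, so that $S_{v_0}(c)=0$ by \eqref{bound}. Add \eqref{sandwich} over consecutive points of a partition $v_0<v_1<\dots<v_m=v$ taken from $R$. The middle terms add up to $S_v(c)$, and the outer terms give two Riemann--Stieltjes sums for the same integral. Letting the mesh tend to zero and integrating by parts, we get
\begin{equation}\label{formula}
S_v(c)=\int_{v_0}^v(p-c)^+\,dP(p)=\int_c^v\big(P(v)-P(p)\big)\,dp .
\end{equation}
Now use $q(v,c)=-S_v'(c)$, recalling that $P$ has only countably many jumps. By \eqref{formula}, $q(v,c)=P(v)-P(c)$ for a.e.\ $c<v$. By \eqref{bound}, $q(v,c)=0$ for a.e.\ $c>v$. Unless $P$ jumps at $v$ or $c$, these values equal $\mu\{p:c\le p\le v\}$.
\end{proof}

\subsection{Worst distributions}

Cut $V$ into consecutive intervals $V_1,\dots,V_n$ of $F$-probability $1/n$, and cut $C$ into consecutive intervals $C_1,\dots,C_n$ of $G$-probability $1/n$. Let $H_n$ be the product $F\otimes G$ conditioned on $\bigcup_k V_k\times C_k$. It has marginals $F$ and $G$, and it has a density if they do. Under $H_n$ we have $|F(v)-G(c)|\le1/n$.

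Writing $\wedge$ for minimum and $\vee$ for maximum, define
\[
W(p)=\int_0^{\bar v}\big[G(p\wedge z)-F(p\vee z)\big]^+dz,\qquad A=\max_{p\in V}W(p).
\]
The maximum exists because $W$ is continuous.

\begin{lemma}\label{lem:worst}
For all $p\in V$, $H\in\cH$ and $n\ge1$,
\[
\Gamma(M^p,H)\ge W(p)\qquad\text{and}\qquad\Gamma(M^p,H_n)\le W(p)+\bar v/n .
\]
In particular, $\Eff(M^p)=W(p)$.
\end{lemma}

\begin{proof}
The realized gain $(v-c)\mathbf 1\{c\le p\le v\}$ is the length of the set of $z\in V$ for which $c\le p\wedge z$ and $v\ge p\vee z$. Hence
\[
\Gamma(M^p,H)=\int_0^{\bar v}H\{c\le p\wedge z,\ v\ge p\vee z\}\,dz .
\]
Put $a=p\wedge z$ and $b=p\vee z$. By the union bound, the event $\{c\le a,\ v\ge b\}$ has probability at least $[G(a)-F(b)]^+$ under every prior. Under $H_n$ the event implies $F(b)\le F(v)\le G(a)+1/n$. Since $F(v)$ is uniform on $[0,1]$, its probability is then at most $[G(a)-F(b)]^+ +1/n$. Integrate both bounds over $z$.
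\end{proof}

\subsection{Proof of Theorems \ref{thm:1} and \ref{thm:2}}

Let $M\in\cM_B$. The prior $H_n$ is absolutely continuous with respect to $\alpha\otimes\beta$, so it gives no mass to the exceptional set of Lemma~\ref{lem:price}. Lemmas~\ref{lem:price} and~\ref{lem:worst} therefore yield
\begin{equation}\label{upper}
\Gamma(M,H_n)=\int_V\Gamma(M^p,H_n)\,d\mu(p)\le A+\bar v/n .
\end{equation}
Thus $\Eff(\cM_B)\le A$. Since $W$ is continuous and rational posted prices lie in $\cM_D$,
\begin{equation}\label{chain}
A=\sup_{p\in V\cap\mathbb Q}\Eff(M^p)\le\Eff(\cM_D)\le\Eff(\cM_B)\le A .
\end{equation}
This proves Theorem~\ref{thm:2}. Theorem~\ref{thm:1} follows with $\eta(\epsilon)=\epsilon$, because $\cM_D\subseteq\cM_\epsilon$. \qed

\section{Optimal robust mechanism}\label{sec:optimal}

\subsection{The optimal posted price}

We first check that $W$ agrees with the expression in Proposition~1 of \citet{Malik}.

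\begin{prop}\label{prop}
Let $p\in V$. If $F(p)>G(p)$, then $W(p)=0$. Otherwise choose $x(p)\le p\le y(p)$ in $V$ with $G(x(p))=F(p)$ and $F(y(p))=G(p)$. Then
\begin{equation}\label{explicit}
W(p)=\int_p^{y(p)}v\,dF(v)-\int_{x(p)}^p c\,dG(c).
\end{equation}
\end{prop}

\begin{proof}
In the first case the integrand defining $W$ vanishes. In the second, $x=x(p)$ and $y=y(p)$ exist by continuity, and the integrand vanishes outside $[x,y]$. So
\begin{align*}
W(p)&=\int_x^p\big(G(z)-G(x)\big)\,dz+\int_p^y\big(F(y)-F(z)\big)\,dz\\
&=\int_x^p(p-c)\,dG(c)+\int_p^y(v-p)\,dF(v).
\end{align*}
The terms in $p$ cancel, because $G(p)-G(x)=F(y)-F(p)$.
\end{proof}

\subsection{Results on optimal robust mechanism}

\begin{theorem}\label{thm:3}
Let $p^*$ maximize \eqref{explicit} over the prices $p\in V$ with $F(p)\le G(p)$. Then the deterministic posted price $M^{p^*}$ is an optimal robust mechanism in $\cM_B$.
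\end{theorem}

\begin{proof}
We have $W\ge0$ and $F(0)=G(0)$, so Proposition~\ref{prop} shows that $p^*$ exists and that $W(p^*)=A$. By Lemma~\ref{lem:worst} and \eqref{chain}, $\Eff(M^{p^*})=A=\Eff(\cM_B)$.
\end{proof}

\begin{theorem}\label{thm:4}
If $\cM\subseteq\cM_B$ contains $M^p$ for every rational $p\in V$, then
\[
\sup_{M\in\cM}\ \inf_{H\in\cH}\Gamma(M,H)=\inf_{H\in\cH}\ \sup_{M\in\cM}\Gamma(M,H)=A .
\]
\end{theorem}

\begin{proof}
The sup-inf is at least $A$ by the first equality in \eqref{chain}, and it never exceeds the inf-sup. By \eqref{upper}, the inf-sup is at most $A+\bar v/n$ for every $n$.
\end{proof}

Theorem~\ref{thm:4} applies to random posted prices, to the class of all DSIC, EIR and BB mechanisms, and to $\cM_B$ itself. The identity displayed in Malik's Theorem~4 is the first of these cases in the density model.

\section{Concluding remarks}

The proof separates incentives from correlation. Lemma~\ref{lem:price} shows that the constraints leave the designer only the choice of a distribution over prices. Lemma~\ref{lem:worst} shows that the same priors are asymptotically worst for every price. Randomizing therefore provides no hedge, which explains both the optimality of a single price and the equality of the max-min and min-max values.

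The argument also covers $V=C=[0,\infty)$ when $F$ has finite mean. Use bounded intervals in Lemma~\ref{lem:expost}, replace $\bar v/n$ by $\int_0^\infty\min\{1/n,\,1-F(z)\}\,dz$, and allow $y(p)=\infty$. By dominated convergence this error tends to zero, and $W$ is continuous and vanishes at infinity.

\section{Appendix}

\subsection{Constraints at almost every type}\label{app:ae}

Suppose that $F$ and $G$ have positive densities on $V$ and $C$. Enlarge $\cM_B$ by imposing the Bayesian constraints only for priors in $\cH^d$, and only for true types outside a null set that may depend on the prior. Theorems~\ref{thm:1}--\ref{thm:4} remain true.

To see this, fix an interval $I\subseteq C$ with distinct rational endpoints, and let $G_I$ be $G$ conditioned on $I$. Cut $V$ into finitely many intervals $J$ with $F(J)<G(I)$. For each $J$, draw $v$ from $F$ and then draw $c$ from
\[
G_I\quad\text{if }v\in J,\qquad\qquad\frac{G-F(J)\,G_I}{1-F(J)}\quad\text{if }v\notin J.
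\]
This defines a prior in $\cH^d$, and there are only countably many pairs $(I,J)$. So, for $v$ outside one null set, the buyer's constraints hold under every belief $G_I$ and for every report $v'$. As in Lemma~\ref{lem:expost}, each of them then holds for $G$-almost every $c$, hence for a.e.\ $c$. The same argument applies to the seller. Thus Lemma~\ref{lem:expost} holds for almost every true type. Delete the exceptional values of $v$ from $R$ in Lemma~\ref{lem:price}; the rest of the proof is unchanged.

\subsection{Approximation under all priors at once}

Malik remarks that the equivalence also holds prior by prior. In either model of Section~\ref{sec:model}, Lemma~\ref{lem:price} gives this uniformly: for $M\in\cM_B$ and $\epsilon>0$, there is $M'\in\cM_D$ with $|\Gamma(M,H)-\Gamma(M',H)|\le\epsilon$ for every prior $H$.

First, the exceptional set of Lemma~\ref{lem:price} is null under every prior. This is clear in the density model. In the general model a type may be given a point-mass belief, so \eqref{icb}--\eqref{ir} hold everywhere and we may take $R=(0,\bar v)$. The seller's payoff is then Lipschitz in $c$, so it equals $S_v$ everywhere, and $-q(v,c)$ is a subgradient at every $c$. By \eqref{bound} and \eqref{formula}, the identity of Lemma~\ref{lem:price} can fail only if $v$ or $c$ is an endpoint or a jump of $P$. This event has probability zero, since the marginals are atomless.

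Hence $\Gamma(M,H)=\int\Gamma(M^p,H)\,d\mu(p)$ for every prior. Let $M'$ draw a price from $\mu$ and round it down to a multiple of $1/n$, with no trade on the remaining probability. Then $M'\in\cM_D$. Rounding affects trade only if $v$ or $c$ lies between the two prices, so
\[
|\Gamma(M,H)-\Gamma(M',H)|\le\bar v\,\sup_p\big[F(p+\tfrac1n)-F(p)+G(p+\tfrac1n)-G(p)\big].
\]
The right side does not depend on $H$, and it tends to zero because $F$ and $G$ are uniformly continuous.

\end{document}
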